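\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}
\newcommand{\su}{\mathbf u}
\newcommand{\sv}{\mathbf v}
\newcommand{\zero}{\mathbf 0}
\newcommand{\XCal}{\mathcal X}

\title{\bf A Short Proof of the Deterministic Lower Bound\\ in Nonsmooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
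We revisit the theorem of Jordan, Kornowski, Lin, Shamir and Zampetakis that a deterministic first-order algorithm needs $\Omega(d)$ oracle calls to find a $(\delta,\epsilon)$-Goldstein stationary point of an $L$-Lipschitz function on $\reals^d$. We prove it using a linear function plus a function of one variable, truncated from below. One application of the chain rule shows that this function is Lipschitz, that it matches the oracle's answers, and that its gradients above the truncation level lie on a line that misses the origin. The proof covers every case of the original theorem and widens the range of accuracies from $\epsilon<L/252$ to $\epsilon<L/3$.

A second short argument, which keeps the gradients close to such a line, gives a lower bound exponential in $d$ for every $\epsilon<L/\sqrt2$. Exponential bounds were previously known for $\epsilon<L/3$, and a dimension-free algorithm is known for $\epsilon>L/\sqrt2$.
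\end{abstract}

\section{Introduction}

Suppose that we wish to minimize a Lipschitz function $f:\reals^d\to\reals$ from its values and subgradients, with no assumption of convexity or smoothness. A tractable goal is to find a $(\delta,\epsilon)$-Goldstein stationary point \citep{Goldstein77}: a point such that some average of subgradients taken within distance $\delta$ of it has norm at most $\epsilon$. Randomized algorithms reach this goal in $\widetilde O(\delta^{-1}\epsilon^{-3})$ oracle calls, whatever the dimension \citep{Zhang20,Davis22,TianZhouSo22}.

The main theorem of \citet{Jordan23}, also obtained by \citet{TianSo24}, says that deterministic algorithms need $\Omega(d)$ calls. \citet{Kornowski26} and \citet{DingYuan26} have since raised the bound to an exponential one. All four proofs start by giving the algorithm the same answer at every query. The work lies in finding a function that fits these answers and whose gradients cannot be averaged to a short vector. Each proof places a multivariate patch at every query point and then controls how the patches join one another or the background. This suggests the following question:
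\begin{quote}
\centering
\textit{Does the deterministic lower bound require any multivariate gluing?}
\end{quote}

\subsection{Our Contributions}

We show that it does not.
\begin{enumerate}
\item \textbf{A proof by the chain rule (Theorem~\ref{thm:main}).}
We prove the theorem of \citet{Jordan23}, with a better constant, from the formula
\[
h(\x)=\sv^\top\x+\varphi\big((\e_1-\sv)^\top\x\big),
\]
where $\sv$ is orthogonal to the queries and $\varphi$ is a function of one variable. The proof uses no auxiliary lemma and no external result.

\item \textbf{Exponential hardness up to the threshold accuracy (Theorem~\ref{thm:exp}).}
A variant of the idea gives an $\exp(\Omega(d))$ lower bound for each fixed $\epsilon<L/\sqrt2$, where $L$ is the Lipschitz constant. \citet{DingYuan26} left the dimension dependence undetermined for $L/3\le\epsilon\le L/\sqrt2$. We settle this range except for its right endpoint. The first proof does not depend on this one.
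\end{enumerate}

\paragraph{Related work.}
We keep the outer frame of the proof of \citet{Jordan23}: the constant answers, the orthogonal vector $\sv$, the test direction $\e_1+\sv$ and the final truncation. The closest construction is that of \citet{DingYuan26}, who already exclude stationarity by making the slope constant along one direction. Univariate functions like $\varphi$ are standard in resisting-oracle arguments, and one appears in \citet{TianSo24}. The new step is to evaluate $\varphi$ at $(\e_1-\sv)^\top\x$ and add back $\sv^\top\x$. Appendix~\ref{sec:related} compares the proofs in detail.

\section{Preliminaries and Technical Background}

\paragraph{Notation.}
Norms are Euclidean, $\e_1$ is the first standard basis vector, and $B_\delta(\x)$ is the closed ball with center $\x$ and radius $\delta$. We write $\conv$ for the convex hull.

\paragraph{Nonsmooth analysis.}
Let $f:\reals^d\to\reals$ be Lipschitz. Its Clarke subdifferential $\partial f(\x)$ is the convex hull of the limits of $\nabla f(\y_n)$ along sequences $\y_n\to\x$ of points of differentiability \citep{Clarke90}. In particular, $\partial f(\x)=\{\nabla f(\x)\}$ if $f$ is $C^1$ near $\x$. The Goldstein subdifferential is
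\[
\partial_\delta f(\x):=\conv\Big(\bigcup_{\y\in B_\delta(\x)}\partial f(\y)\Big),
\]
and $\x$ is \emph{$(\delta,\epsilon)$-stationary} if this set contains a vector of norm at most $\epsilon$.

\paragraph{Algorithms and complexity.}
We work in the oracle model of \citet{NemirovskiYudin83}. A deterministic first-order algorithm starts at a point $\x_0$ that does not depend on $f$. It chooses each later iterate $\x_t$ as a function of the answers $(f(\x_i),\partial f(\x_i))$, $i<t$. Thus it sees the whole subdifferential, and $\x_T$ may be read as its output after $T$ calls. An algorithm that stops early is regarded as repeating its output.

\section{Lower bounds for deterministic algorithms}

\subsection{Dimension-dependent lower bound}

The following is Theorem~3.1 of \citet{Jordan23}, with $L/3$ in place of their $L/252$.

\begin{theorem}\label{thm:main}
Let $\Delta,L>0$, $d\ge3$ and $T\le d-2$. For every deterministic first-order algorithm there is an $L$-Lipschitz function $f:\reals^d\to\reals$ with $f(\x_0)-\inf f\le\Delta$ such that none of the iterates $\x_0,\dots,\x_T$ of the algorithm on $f$ is $(\delta,\epsilon)$-stationary for any $\delta<\Delta/L$ and $\epsilon<L/3$.
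\end{theorem}

The proof is in Section~\ref{sec:proof-main}, and the idea is as follows. Up to scaling, we report value $0$ and gradient $\e_1$ at every query. A function $\varphi(\e_1^\top\x)$ of the first coordinate fits these answers, provided that $\varphi$ crosses zero with slope $1$ at finitely many prescribed places. It is not a hard instance: $\varphi$ must descend between crossings, so the gradient passes through the origin as it moves along the line through $\zero$ and $\e_1$.

We therefore move the line. The gradient of $\sv^\top\x+\varphi((\e_1-\sv)^\top\x)$ runs along the line through $\sv$ and $\e_1$. If $\sv$ is orthogonal to the queries, the answers are unchanged. If $\sv$ is also a unit vector orthogonal to $\e_1$, the line is at distance $1/\sqrt2$ from the origin. Averages of gradients stay on the line, so they cannot be short.

\subsection{Exponential lower bound}

If the gradients are only required to stay close to the line, then $\sv$ need only be nearly orthogonal to the differences of the queries. This allows exponentially many queries.

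\begin{theorem}\label{thm:exp}
Let $\Delta,L>0$, $d\ge2$ and $0<\epsilon<L/\sqrt2$. Put $\gamma:=1/\sqrt2-\epsilon/L$, and suppose that
\[
T+1\le\exp\big(\gamma^2(d-1)/16\big).
\]
For every deterministic first-order algorithm there is an $L$-Lipschitz function $f:\reals^d\to\reals$ with $f(\x_0)-\inf f\le\Delta$ such that none of the iterates $\x_0,\dots,\x_T$ of the algorithm on $f$ is $(\delta,\epsilon)$-stationary for any $\delta<\Delta/L$.
\end{theorem}

The constant $1/\sqrt2$ cannot be increased. For every $\delta>0$ and $L/\sqrt2<\epsilon<L$, \citet[Proposition~5.3]{DingYuan26} give a deterministic first-order algorithm whose number of calls is bounded independently of $d$.

We prove Theorem~\ref{thm:exp} in Section~\ref{sec:proof-exp}. The idea of choosing the hidden direction by a union bound over pairs of queries is due to \citet{Kornowski26} and \citet{DingYuan26}. For small $\epsilon$ their bounds, of order $(L/\epsilon)^{\Omega(d)}$, are stronger than ours.

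\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Translate so that $\x_0=\zero$. Let $\x_1,\dots,\x_T$ be the iterates produced when every answer is $(0,\{\frac L2\e_1\})$. Since $T+1<d$, some unit vector $\sv$ is orthogonal to $\e_1,\x_1,\dots,\x_T$.

Let $S:=\{\e_1^\top\x_t:0\le t\le T\}$, and take a $C^1$ function $\varphi:\reals\to\reals$ with
\[
\varphi=0\ \text{ and }\ \varphi'=1\ \text{ on }S,
\qquad
-\tfrac13\le\varphi'\le1\ \text{ on }\reals.
\]
For example, $\psi(s):=s\,(\max\{1-|s|,0\})^2$ has these properties for the set $\{0\}$, since $\psi'(s)=(1-|s|)(1-3|s|)$ on $[-1,1]$. So $\varphi(s):=\sum_{\sigma\in S}r\,\psi((s-\sigma)/r)$ has them for $S$, once $r>0$ is small enough that the summands have disjoint supports.

Define $h(\x):=\sv^\top\x+\varphi((\e_1-\sv)^\top\x)$. By the chain rule,
\begin{equation}\label{eq:grad}
\nabla h(\x)=\lambda\e_1+(1-\lambda)\sv,
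\qquad\text{where }\ \lambda=\varphi'\big((\e_1-\sv)^\top\x\big)\in[-\tfrac13,1].
\end{equation}
Hence $\norm{\nabla h}\le|\lambda|+|1-\lambda|\le2$ and $(\e_1+\sv)^\top\nabla h=1$ everywhere. Moreover, $\sv^\top\x_t=0$ and $\e_1^\top\x_t\in S$, so $h(\x_t)=0$ and $\nabla h(\x_t)=\e_1$ for all $0\le t\le T$.

Let $f:=\max\{\frac L2h,-\Delta\}$. This function is $L$-Lipschitz and satisfies $f(\x_0)-\inf f\le\Delta$. Since $\frac L2h$ is $L$-Lipschitz and vanishes at $\x_t$, we have $f=\frac L2h$ on the open ball of radius $\Delta/L$ around each $\x_t$. In particular, the true answer at $\x_t$ is $(0,\{\frac L2\e_1\})$, so by induction the iterates of the algorithm on $f$ are $\x_0,\dots,\x_T$. For $\delta<\Delta/L$, every $\g\in\partial_\delta f(\x_t)$ is a convex combination of gradients of $\frac L2h$. Therefore $(\e_1+\sv)^\top\g=\frac L2$, and
\[
\norm{\g}\ge\frac{L}{2\norm{\e_1+\sv}}=\frac{L}{2\sqrt2}>\frac L3.
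\]
This proves the theorem. \qed

\begin{remark}
A different $\psi$ gives more. For $c>0$, take the odd function equal to $\min\{s,\max\{1-cs,0\}\}$ for $s\ge0$, and convolve it with a smooth even probability density of small support. The resulting $\psi$ has compact support, equals $s$ near $0$, and satisfies $-c\le\psi'\le1$. Then $h$ is $(1+2c)$-Lipschitz, so the same proof with $L/(1+2c)$ in place of $L/2$ covers all $\epsilon<L/(\sqrt2(1+2c))$. Also $h(\x)=\e_1^\top(\x-\x_t)$ on a neighborhood of each $\x_t$. Hence the bound holds for any local oracle, that is, any oracle whose answer depends only on $f$ in an arbitrarily small neighborhood of the query.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:exp}}\label{sec:proof-exp}

Put $c:=\gamma/2\in(0,1)$. Let $\XCal=\{\x_0,\dots,\x_T\}$ be the set of iterates produced when every answer is $(0,\{L\e_1\})$.

For independent uniform signs $\xi_i$, a real vector $\mathbf a$ and $\tau>0$, the inequality of \citet{Hoeffding63} states that $\mathbb P(|\sum_ia_i\xi_i|>\tau\norm{\mathbf a})\le2e^{-\tau^2/2}$. So the random vector $\sv:=(0,\xi_2,\dots,\xi_d)/\sqrt{d-1}$ satisfies, for each fixed $\w\in\reals^d$,
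\[
\mathbb P\big(|\sv^\top\w|>c\norm{\w}\big)\le2e^{-c^2(d-1)/2}\le\frac{2}{(T+1)^2}.
\]
There are fewer than $(T+1)^2/2$ unordered pairs of distinct points in $\XCal$. By a union bound, we can fix a unit vector $\sv\perp\e_1$ such that
\begin{equation}\label{eq:near}
|\sv^\top(\z-\z')|\le c\norm{\z-\z'}\qquad\text{for all }\z,\z'\in\XCal.
\end{equation}
Choose $r>0$ smaller than $c^2\norm{\z-\z'}$ for all distinct $\z,\z'\in\XCal$, and define
\[
q(\w):=\min\big\{\e_1^\top\w,\ r+(1-c)\sv^\top\w-c\norm{\w}\big\},
\qquad
h(\x):=\max_{\z\in\XCal}q(\x-\z).
\]
Since $r>0$, we have $q(\w)=\e_1^\top\w$ near $\zero$. For distinct $\z,\z'\in\XCal$, \eqref{eq:near} gives $q(\z-\z')\le r-c^2\norm{\z-\z'}<0=q(\zero)$. By continuity, $h(\x)=\e_1^\top(\x-\z)$ near each $\z\in\XCal$.

Both expressions in the definition of $q$ are $1$-Lipschitz. Along the unit vector $\su:=(\e_1+\sv)/\sqrt2$, both increase at rate at least
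\[
\kappa:=\frac{1-c}{\sqrt2}-c>\frac1{\sqrt2}-2c=\frac\epsilon L.
\]
These two properties are preserved by translations, minima and maxima. Thus $h$ is $1$-Lipschitz, and $h(\x+\tau\su)\ge h(\x)+\kappa\tau$ for all $\x$ and all $\tau\ge0$. It follows that $\su^\top\nabla h\ge\kappa$ wherever the gradient exists. Taking limits and convex combinations gives $\su^\top\g\ge\kappa$ for every $\x$, $\delta$ and $\g\in\partial_\delta h(\x)$.

Let $f:=\max\{Lh,-\Delta\}$. As before, $f$ is $L$-Lipschitz, satisfies $f(\x_0)-\inf f\le\Delta$, and equals $Lh$ on the open ball of radius $\Delta/L$ around each $\x_t$. So the iterates of the algorithm on $f$ are $\x_0,\dots,\x_T$. For $\delta<\Delta/L$, every $\g\in\partial_\delta f(\x_t)$ satisfies $\norm{\g}\ge\su^\top\g\ge L\kappa>\epsilon$. \qed

\section{Conclusion}

The linear lower bound for deterministic algorithms follows from interpolation in one variable and the identity \eqref{eq:grad}. The same picture explains the critical accuracy, since $1/\sqrt2$ is the distance from the origin to the line through two orthonormal vectors. For fixed $\delta<\Delta/L$, deterministic algorithms need exponentially many calls when $\epsilon<L/\sqrt2$, while the algorithm of \citet{DingYuan26} is dimension-free when $\epsilon>L/\sqrt2$. One value is not covered.
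\begin{quote}
\textbf{Open problem:} \textit{How does the deterministic oracle complexity grow with $d$ when $\epsilon=L/\sqrt2$?}
\end{quote}

\appendix

\section{Related Work}\label{sec:related}

The paper of \citet{Jordan23} builds on the preprints of \citet{KornowskiShamir22} and \citet{JordanLinZampetakis22}. Its hard function blends $\e_1^\top(\x-\x_t)$ into $\sv^\top\x$ across a small ball around each query, using a quadratic radial weight. The gradient in such a ball has five terms and ranges over a curved set. Most of the proof is a chain of inequalities that separates the convex hull of this set from the origin. It bounds the inner product with $\e_1+\sv$ up to an error term, and controls that error through the inner product with $\sv$. For our function the inner product with $\e_1+\sv$ is identically $1$, so none of these estimates is needed.

Univariate resisting functions appear in \citet{Vavasis93} and \citet{Zhang20}. \citet{TianSo24} begin with one, a sawtooth in the first coordinate, and observe that its Goldstein stationary points are easy to find. They replace it by a maximum of piecewise linear wedges in two variables, which they analyze through a partition into seven cases and a sequence of lemmas. Our function also depends on only two linear forms. It keeps the univariate function and changes only its argument and a linear term.

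The two exponential lower bounds each contain a probabilistic choice of direction, which linear algebra could replace when $T\le d-2$. The fair comparison is therefore with their interpolation steps alone. \citet[Lemmas~4.2 and~4.3]{Kornowski26} extends the local affine data by infimal convolution with the support function of a cap of the unit ball. He shows that this support function is positive on differences of queries, checks that the extension preserves the data, and confines its gradients to the cap by a separating hyperplane argument.

\citet[Lemma~3.2]{DingYuan26} give the simplest earlier interpolant known to us,
\[
\min_t\Big\{\e_1^\top(\x-\x_t)+\beta\max\{\norm{\mathbf P(\x-\x_t)}-r,\,0\}\Big\},
\]
where $\mathbf P$ projects onto the orthogonal complement of the hidden direction. Like ours, it has constant slope along one direction. Its analysis bounds from below how much of each pairwise distance survives the projection, and tunes $\beta$ and $r$ to that bound. It then compares the branches near each query, estimates their Lipschitz constants, and treats the kinks through Clarke directional derivatives. In Section~\ref{sec:proof-main} there is no projection estimate, penalty parameter or comparison of branches, and $h$ has no kinks. The Lipschitz bound, the gradients at the queries and the constant slope are all read off from \eqref{eq:grad}.

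The function in Section~\ref{sec:proof-exp} does have one branch per query, as does that of \citet{DingYuan26}. Their penalty adds a transverse vector of length $\beta>1$ to the gradient, which raises the Lipschitz constant. Our branches remain $1$-Lipschitz, with gradients equal to $\e_1$ or within $2c$ of $\sv$. This is what extends the exponential bound to all $\epsilon<L/\sqrt2$.

\end{document}
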